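\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newcommand{\rev}{\blacktriangleleft}
\newcommand{\het}{\mathrm{het}}

\begin{document}

\title{Linear rate-loss scaling for Gaussian key distribution at fixed excess noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study asymptotic key distribution over a known thermal-loss channel, with
transmission $\tau$ and input-referred excess noise $\xi$, whose environment
is held by the eavesdropper. For every fixed $\xi>0$, the usual Gaussian key
rates vanish beyond a finite loss. We show that a random rotation announced
by the receiver removes this cutoff. For two-mode squeezed inputs, the
optimal rate of reverse reconciliation equals the energy-constrained private
capacity of a reciprocal channel. Together with a recent theorem on the
quantum capacity of Gaussian channels, this gives a rate proportional to
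$\tau$ for every $\xi<1$, and no key from these inputs by reverse
reconciliation for $\xi\geq1$. For Gaussian-modulated coherent states and
ideal heterodyne detection, the rotation acts on classical data only. One
feedback message then gives $0.087\,\tau$ bits per use for $\xi\leq0.1$ and
all $\tau\leq0.09$. Two-way discussion gives at least
$\tau e^{-C_0/(2-\xi)}$ bits, with $C_0$ an absolute constant, for all
$\xi<2$. This is the optimal scaling with loss, throughout the range where
the channel is not entanglement breaking.
\end{abstract}

\maketitle

Reverse reconciliation \cite{RR} is what allows continuous-variable quantum
key distribution (QKD) to work over long distances. Over a pure-loss channel
of transmission $\tau$, it gives a key rate proportional to $\tau$, and no
protocol without repeaters scales better \cite{PLOB}. Thermal noise changes
this picture. Pirandola, Garc\'{\i}a-Patr\'{o}n, Braunstein and Lloyd
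\cite{PGBL} defined the reverse secret-key capacity $K_{\rev}$, where a
single classical communication (CC) goes from the receiver (Bob) to the
sender (Alice). They proved that
\begin{equation}
K_{\rev}\geq-\log(1-\tau)-g(\bar n)~, \label{RCI}
\end{equation}
where $\bar n$ is the photon number of the environment,
$g(x):=(x+1)\log(x+1)-x\log x$, and logarithms are binary. Suppose that the
excess noise $\xi:=2\bar n(1-\tau)/\tau$ is fixed and positive. Then
$g(\bar n)$ is of order $\tau\log(1/\tau)$, and the bound becomes negative
at a finite distance. The same happens to the noisy protocol of
Ref.~\cite{PGBL} and to the standard coherent-state protocols
\cite{RR,NoSwitch,RMP}. Noiseless amplification extends their range
\cite{Blandino} and can be emulated by post-selection \cite{Virtual}.
However, post-selection on single outcomes must wait for amplitudes of order
$\tau^{-1/2}$, whose probability is exponentially small in $1/\tau$. In this
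paper we show that Gaussian signals keep the linear scaling at every
distance, and we determine for which values of the noise they do so.

With two-mode squeezed vacuum (TMSV) inputs and a single feedback CC, the
threshold is $\xi=1$. With two-way CCs it is $\xi=2$, even if the parties
use only coherent states, heterodyne detection and classical processing. The
value $\xi=2$ is the ultimate threshold found by Mele, Lami and Giovannetti
\cite{MLG}, whose protocols rely on non-Gaussian entanglement distillation.
For Gaussian measurements, Navascu\'{e}s \textit{et al.}~\cite{Navascues}
reached the entanglement threshold of two-mode states only against
restricted attacks. Other recent improvements of Eq.~(\ref{RCI}) are in
Ref.~\cite{Recent}. Our main tool is the observation that key rates are
concave in the photon number \textit{received} by Bob, when the Gaussian
channel from Bob to Alice is held fixed. This is a counterpart of the concave
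envelope taken over the input energy in Ref.~\cite{Noh}. A high-energy
reciprocity between reverse entanglement distillation and quantum capacity
appears in Ref.~\cite{Exact}, and the optimality of TMSV inputs under
two-way CCs in Ref.~\cite{PBBS}. Public rotations of the data are familiar
from multidimensional reconciliation \cite{Leverrier}, where they serve error
correction. Here they reduce the information of the eavesdropper (Eve).

Let us fix the setting. For $0<\tau\leq1$ and $\xi=2c\geq0$, the thermal-loss
channel $\mathcal{G}(\tau,\xi)$ maps a coherent state $|\alpha\rangle$ to a
thermal state with $\tau c$ photons, displaced by $\sqrt{\tau}\alpha$. The
scaled noise of Ref.~\cite{PGBL} is $\varepsilon=\tau\xi$. The channel is
entanglement breaking, and gives no key, for $\xi\geq2$. For any $\xi$, its
two-way secret-key capacity is at most $-\log(1-\tau)$ \cite{PLOB}. As in
Ref.~\cite{PGBL}, the channel is memoryless and known, and Eve holds its
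whole environment $E$ and all the CCs. A rate is achievable if, for
$n\rightarrow\infty$ uses, the final state approaches in trace distance a
shared uniform key independent of Eve.

Alice sends one mode of a TMSV state with $N>0$ photons per mode. The output
$\rho_{AB}$ is a centered Gaussian state, whose nonzero moments are
\begin{gather}
\langle a^{\dagger}a\rangle=N~,\qquad
\langle b^{\dagger}b\rangle=M:=\tau(N+c)~,\notag\\
\langle ab\rangle=C:=\sqrt{\tau N(N+1)}~. \label{moments}
\end{gather}
We consider three optimal rates per copy of this state. The first is
$K_{\rev}(\rho)$, for arbitrary local measurements and a single feedback CC.
It is a lower bound for the capacities $K_{\rev}^{\otimes}(\mathcal{G})\leq
K_{\rev}(\mathcal{G})$ of Ref.~\cite{PGBL}. The other two are
$K_{\rev}^{\het}(\rho)$ and $K_{\leftrightarrow}^{\het}(\rho)$. Here both
parties heterodyne every mode and process their outcomes $x$ and $y$
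classically, using a single feedback CC or two-way CCs, respectively.
Alice's detection is equivalent to preparing Gaussian-modulated coherent
states, so these rates refer to the data of the no-switching protocol
\cite{NoSwitch}.

We use the following standard facts, which hold for infinite-dimensional
side systems. If Bob holds a finite classical variable $V$ and announces
$T$, one feedback CC achieves the rate $I(V:A|T)-I(V:E|T)$
\cite{DW,Infinite}. For a finite-dimensional system $V$, the conditional
entropy $H(V|A)$ is continuous, and changes by at most
$2\epsilon\log|V|+2$ between states at trace distance $\epsilon$. The entropy
of finitely many modes is continuous on sets of bounded mean photon number
\cite{Winter}.

It is convenient to read $\rho_{AB}$ backwards. Define
\begin{equation}
G:=\frac{C^{2}}{M(M+1)}~,\qquad\nu:=N-GM~. \label{Gnu}
\end{equation}
Substituting Eq.~(\ref{moments}) gives
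\begin{equation}
\nu=\frac{N(1-\tau+\tau c)}{M+1}~,\qquad
1+\nu-G=\frac{c(N+1)}{N+c}~. \label{ident}
\end{equation}
Both quantities are nonnegative. We can therefore define the
\textit{reciprocal channel} $\mathcal{R}:B'\rightarrow A$ as a pure loss of
transmission $G/(1+\nu)$, followed by a quantum-limited amplifier of gain
$1+\nu$. It maps $|\beta\rangle$ to a thermal state with $\nu$ photons,
displaced by $\sqrt{G}\beta$. By comparing moments, we see that $\rho_{AB}$
equals
\begin{equation*}
\rho_{M}:=(\mathcal{R}\otimes I_{B})(\Phi_{M})~,
\end{equation*}
where $\Phi_{M}$ is a TMSV state of $B'B$ with $M$ photons per mode.

Let $W:B'\rightarrow AE$ be the dilation of $\mathcal{R}$ by a beam splitter
and a two-mode squeezer with vacuum ancillas. Its environment purifies
$\rho_{AB}$, so we may identify it with Eve. Every $n\times n$ unitary matrix
$U$ defines an interferometer $\hat U$, acting as
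$\hat U|\beta\rangle=|U\beta\rangle$, and
\begin{equation}
W^{\otimes n}\hat U=(\hat U_{A}\otimes\hat U_{E})W^{\otimes n}~. \label{cov}
\end{equation}
Here $\hat U_{E}$ applies $U$ to the lost modes and its complex conjugate to
the idler modes. Eq.~(\ref{cov}) holds because these joint rotations preserve
the vacuum and commute with the $n$ beam splitters and the $n$ squeezers.

Now keep $\mathcal{R}$ fixed and let $M$ decrease. This describes channels of
increasing length. We will prove that each of our three rates satisfies
\begin{equation}
K(\rho_{M})\geq\frac{M}{M_{\ast}}K(\rho_{M_{\ast}})
\qquad(0<M\leq M_{\ast})~. \label{star}
\end{equation}
Let us first see why this inequality gives the linear scaling.

\textit{Lemma. Choose $\nu>0$, $0\leq J\leq1$ and $M_{\ast}>0$, and let
$\mathcal{R}$ have noise $\nu$ and gain $G=\nu(\nu+1)/(\nu+J)$. Set
\begin{equation*}
\tau(M):=\frac{GM(M+1)}{(\nu+GM)(\nu+GM+1)}~,\qquad
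\tau_{\ast}:=\tau(M_{\ast})~.
\end{equation*}
Let $K$ be one of the three rates, and assume Eq.~(\ref{star}). Then, for all
$\xi\leq2J$ and $\tau\leq\min\{1,\tau_{\ast}\}$, protocols of the same kind
achieve over $\mathcal{G}(\tau,\xi)$ the rate
\begin{equation}
\tau\,\frac{\nu+J}{M_{\ast}}\,K(\rho_{M_{\ast}})~, \label{scaling}
\end{equation}
with at most $\nu+GM_{\ast}$ input photons per use. For
$\tau_{\ast}<\tau\leq1$, the same holds with an extra factor $\tau_{\ast}$.}

\textit{Proof.} The function $\tau(M)$ is continuous and vanishes at zero, so
$\tau(M)=\tau$ for some $M\in(0,M_{\ast}]$. Put $N=\nu+GM$ and $c'=M/\tau-N$.
The moments of $\rho_{M}$ are those of Eq.~(\ref{moments}), with $c'$ in
place of $c$. Eqs.~(\ref{Gnu}) and (\ref{ident}) then give
\begin{gather*}
\frac{c'(N+1)}{N+c'}=1+\nu-G=\frac{J(\nu+1)}{\nu+J}\in[0,1]~,\\
c'(1-\tau+\tau c')=\frac{\nu(1+\nu-G)}{G}=J~.
\end{gather*}
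Since $N+c'>0$, the first line implies $0\leq c'\leq1$. The second then
implies $c'\geq J\geq\xi/2$. Thus Bob obtains $\rho_{M}$ by adding Gaussian
noise to the output of $\mathcal{G}(\tau,\xi)$, and Eve holds at most a
purification. Since $M=\tau(N+c')\geq\tau(\nu+J)$, Eq.~(\ref{star}) gives
Eq.~(\ref{scaling}). If $\tau>\tau_{\ast}$, Bob first adds loss, which leaves
$\xi$ unchanged. With heterodyne detection, both the noise and the loss can
be simulated on his outcomes. $\square$

We begin with arbitrary measurements. For a finite ensemble
$\{p_{v},\sigma_{v}\}$ of $l$-mode inputs to $\mathcal{R}^{\otimes l}$, the
private information is $I(V:A^{l})-I(V:E^{l})$. Define
\begin{equation*}
P(\mathcal{R},M):=\sup\frac{1}{l}\left[I(V:A^{l})-I(V:E^{l})\right]~,
\end{equation*}
where the supremum is over all $l$ and all finite ensembles with at most $lM$
photons on average. This is the formula for the private, or direct
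secret-key, capacity \cite{Devetak} with an energy constraint. It is
nonnegative and nondecreasing in $M$, and at most $g(\nu+GM)$. Taking tensor
products of ensembles shows that it is concave in $M$.

\textit{Theorem 1. For every reciprocal channel $\mathcal{R}$ and $M>0$,
\begin{equation}
K_{\rev}(\rho_{M})=P(\mathcal{R},M)~. \label{duality}
\end{equation}
In particular, $K_{\rev}$ satisfies Eq.~(\ref{star}).}

\textit{Proof.} Consider a reverse protocol on $n$ copies, where Bob's
measurement produces an $\ell$-bit key $S$ and a message $T$. For each value
$T=t$, it prepares a finite ensemble of inputs to $\mathcal{R}^{\otimes n}$,
labeled by $S$. Let $nM_{t}$ be its mean photon number, so that $M_{t}$
averages to $M$. Correctness, secrecy and the continuity of the conditional
entropy give
\begin{align*}
[1-o(1)]\ell-O(1)&\leq I(S:A^{n}|T)-I(S:E^{n}|T)\\
&\leq n\,\mathbb{E}_{t}P(\mathcal{R},M_{t})\leq nP(\mathcal{R},M)~.
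\end{align*}

For the opposite inequality, fix an admissible $l$-mode ensemble with private
information $I>0$. We may assume that its states contain at most $L$ photons,
for some $L$. In fact, replacing the part above $L$ photons by the vacuum
does not increase the energy, and changes $I$ arbitrarily little for large
$L$. Fix $0<\eta<1$, take $n$ large, and put $k=\lfloor(1-\eta)n/l\rfloor$.

Bob measures the total photon number $s$ of his $n$ modes. With probability
tending to one,
\begin{equation*}
(1-\eta/2)nM\leq s\leq2nM~,
\end{equation*}
and otherwise he discards the block. The systems $B'^{n}B^{n}$ are now
maximally entangled on the $s$-photon subspace $\mathcal{H}_{s}$.

Define a channel $\Lambda_{s}$ from $kl$ modes to $\mathcal{H}_{s}$ as
follows. Measure their total photon number $j$. If $j>s$, replace the state
by the vacuum and reset $j$ to zero. Then append one mode with $s-j$ photons
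and $n-kl-1$ vacuum modes. For $\mathbf{v}=(v_{1},\ldots,v_{k})$, let
\begin{equation*}
p_{\mathbf{v}}=p_{v_{1}}\cdots p_{v_{k}}~,\qquad
\omega_{\mathbf{v}}=\Lambda_{s}(\sigma_{v_{1}}\otimes\cdots\otimes
\sigma_{v_{k}})~.
\end{equation*}
The interferometers act irreducibly on $\mathcal{H}_{s}$. By Schur's lemma,
the operators
\begin{equation*}
(\dim\mathcal{H}_{s})\,p_{\mathbf{v}}
(\hat U\omega_{\mathbf{v}}\hat U^{\dagger})^{\mathrm{T}}\,dU
\end{equation*}
form a measurement, where $dU$ is the Haar measure and the transpose is in
the Fock basis. By Carath\'{e}odory's theorem, $dU$ can be replaced by a
probability measure of finite support. Bob performs this measurement and
announces $T=(s,U)$. His outcome $\mathbf{v}$ has distribution
$p_{\mathbf{v}}$, independently of $T$, and leaves $B'^{n}$ in the state
$\hat U\omega_{\mathbf{v}}\hat U^{\dagger}$. By Eq.~(\ref{cov}), the key rate
per accepted block is the private information of
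$\{p_{\mathbf{v}},\omega_{\mathbf{v}}\}$.

We claim that this is $kI+o(n)$, uniformly in $s$. Consider the Holevo
information of either Alice or Eve, and undo $\Lambda_{s}$ step by step. The
vacuum modes contribute nothing. The mode with $s-j$ photons has output
entropy $O(\log n)$, so dropping it causes a change of $O(\log n)$. The event
$j>s$ has probability $o(1)$, by the law of large numbers, because the mean
of $j$ is at most $(1-\eta)nM$. Omitting the replacement therefore causes a
change of $o(n)$, by continuity. Finally, measuring $j$ amounts to applying
one of $kL+1$ common phase shifts at random. By Eq.~(\ref{cov}), a known
phase shift does not affect the Holevo information, so an unknown one changes
it by at most $\log(kL+1)$. This proves the claim. The rate per copy tends to
$(1-\eta)I/l$, and Eq.~(\ref{duality}) follows. $\square$

Theorem 1 turns the noise threshold of reverse reconciliation into a question
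about $\mathcal{R}$. We need two known results. First, $\mathcal{R}$ is
antidegradable if and only if $\nu\geq G-1/2$ \cite{LKAW}. Second, a one-mode
Gaussian channel has positive quantum capacity if and only if it is not
antidegradable. The latter is Theorem 5 of the recent preprint
\cite{Gaussianland}, and we use it only in the next statement.

\textit{Theorem 2. For every $0\leq\xi<1$ there is $\kappa(\xi)>0$ such that
\begin{equation}
K_{\rev}(\mathcal{G})\geq K_{\rev}^{\otimes}(\mathcal{G})\geq\kappa(\xi)\,\tau
\qquad(0<\tau\leq1)~. \label{reverse}
\end{equation}
This rate is achieved with TMSV inputs whose energy is bounded independently
of $\tau$. For $\xi\geq1$, identical TMSV inputs and a single feedback CC
give zero rate, at any transmission and energy.}

\textit{Proof.} If $c\geq1/2$, Eq.~(\ref{ident}) gives $1+\nu-G\geq1/2$ for
every $N$. Then $\mathcal{R}$ is antidegradable, no ensemble has positive
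private information, and Eq.~(\ref{duality}) gives zero.

If $c<1/2$, apply the Lemma with $J=c$. Choose $\nu$ so large that
$1+\nu-G=c(\nu+1)/(\nu+c)<1/2$. Then $\mathcal{R}$ has positive quantum
capacity. Hence some pure state of a finite-dimensional reference and $l$
input modes has positive coherent information. By continuity, this remains
true after projecting the input onto a sufficiently large bounded photon
number. The eigenvectors of the resulting input state form a finite ensemble,
whose private information equals that coherent information. Thus
$P(\mathcal{R},M_{\ast})>0$ for some $M_{\ast}$ depending only on $\xi$.
Theorem 1 and the Lemma give Eq.~(\ref{reverse}). $\square$

The previous protocol uses a joint measurement of many modes. We now show
that, with heterodyne detection, Bob can concentrate his signal by processing
the outcomes alone.

\textit{Theorem 3. Both $K_{\rev}^{\het}$ and $K_{\leftrightarrow}^{\het}$
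satisfy Eq.~(\ref{star}).}

\textit{Proof.} From his outcomes $y\in\mathbb{C}^{n}$, Bob computes
$\beta=\sqrt{M/(M+1)}\,y^{\ast}$. The components of $\beta$ are independent
centered complex Gaussians of variance $M$. Given $\beta$, Alice and Eve
share the state $W^{\otimes n}|\beta\rangle$. Fix $0<\eta<1$ and put
$k=\lfloor(1-\eta)nM/M_{\ast}\rfloor$.

Bob privately draws $\gamma\in\mathbb{C}^{k}$, with independent centered
complex Gaussian components of variance $M_{\ast}$. With probability tending
to one, $\|\gamma\|^{2}\leq\|\beta\|^{2}\leq2nM$, and otherwise he aborts. He
sets $t=(\|\beta\|^{2}-\|\gamma\|^{2})^{1/2}$ and announces a matrix $U$,
chosen uniformly among the unitaries such that
\begin{equation}
U\beta=(\gamma_{1},\ldots,\gamma_{k},t,0,\ldots,0)~. \label{rotation}
\end{equation}
Alice keeps the first $k$ components of $Ux$, and Bob keeps $\gamma$.

Given $\gamma$ and $t$, the vector $\beta$ is uniform on its sphere.
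Therefore $U$ is Haar distributed and independent of $(\gamma,t)$. Alice's
rotation of her data is the same as applying $\hat U_{A}$ before her
detectors, and Eve loses nothing by applying $\hat U_{E}$. By
Eq.~(\ref{cov}), their state is then
\begin{equation*}
W^{\otimes k}|\gamma\rangle\otimes W|t\rangle\otimes
(W|0\rangle)^{\otimes(n-k-1)}~.
\end{equation*}
The first factor, together with $\gamma$, describes $k$ copies of
$\rho_{M_{\ast}}$ after Bob's heterodyne detection. The last factor is
constant. In the middle factor, rounding $t$ down to a multiple $Z$ of $1/n$
changes the state by at most $1/n$ in trace distance. Up to an error $o(1)$,
the parties thus hold the heterodyne data of $\rho_{M_{\ast}}^{\otimes k}$,
while Eve has in addition a classical variable $Z$ with $O(n^{3/2})$ values.

They now run any protocol for $\rho_{M_{\ast}}$ and obtain an $\ell$-bit key,
which is asymptotically secret when $Z$ is omitted. Conditioning on $Z$
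lowers its smooth min-entropy by at most $\log|Z|$. Hashing to
$\ell-\log|Z|-\sqrt{n}$ bits restores secrecy \cite{Infinite}. The rate per
copy is $(1-\eta)M/M_{\ast}$ times that of the chosen protocol. If this
protocol uses a single feedback CC, Bob includes $U$ and the hash function in
that message \cite{NoteU}. $\square$

As an example, take the usual rate of the no-switching protocol in reverse
reconciliation \cite{RMP}. In our parameters it reads
\begin{equation}
R=\log\Big(1+\frac{GM}{1+\nu}\Big)+g(\nu)-g(n_{+})-g(n_{-})~, \label{usual}
\end{equation}
where $2n_{\pm}=\sqrt{(N+M+1)^{2}-4C^{2}}-1\pm(N-M)$. For $\xi=0.1$ and large
modulation, this rate vanishes at $\tau\approx2.5\times10^{-3}$, which is
about $130$~km of fiber at $0.2$~dB/km. Now choose $J=0.05$, $\nu=5$ and
$M_{\ast}=1$ in the Lemma. Then $G\approx5.94059$, $n_{+}\approx9.94602$,
$n_{-}\approx0.005427$ and $\tau_{\ast}\approx0.0909$, and Eq.~(\ref{usual})
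gives $R\approx0.01726$. Theorem 3 and Eq.~(\ref{scaling}) yield at least
\begin{equation}
0.087\,\tau\ \text{bits per use}\qquad(\xi\leq0.1,\ \tau\leq0.09)~, \label{example}
\end{equation}
with coherent states, heterodyne detection and a single feedback CC. The
cutoff of Eq.~(\ref{usual}) comes from the term $g(n_{-})$. At high loss,
Eve's noise photons are spread thinly over all the modes, and each carries
about $\log(1/\tau)$ bits on Bob's data. After the rotation, they occupy a
number of modes proportional to $\tau n$, and the logarithm disappears.

It remains to reach the entanglement-breaking threshold with the same data.
By Theorem 3, it suffices to extract some key from one suitable state for
each $\xi<2$. We multiply the outcomes of several copies, which amplifies the
violation of the Hillery--Zubairy inequality $|\langle ab\rangle|^{2}\leq
\langle a^{\dagger}a\rangle\langle b^{\dagger}b\rangle$ \cite{HZ}. We then add
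local noise, in the spirit of Ref.~\cite{PGBL}, and apply advantage
distillation \cite{Maurer}. Eve's information is bounded by a fidelity, as in
Refs.~\cite{Navascues,TLR}.

\textit{Theorem 4. There is an absolute constant $C_{0}$ such that, for all
$0<\tau\leq1$ and $0\leq\xi<2$, Gaussian-modulated coherent states,
heterodyne detection and two-way classical processing achieve over
$\mathcal{G}(\tau,\xi)$ a key rate of at least
\begin{equation}
\tau\,e^{-C_{0}/(2-\xi)}~. \label{twoway}
\end{equation}
The inputs contain at most one photon per use on average.}

\textit{Proof.} Put $\delta=(2-\xi)/8\in(0,1/4]$. Let $\rho_{\ast}$ be the
state of Eq.~(\ref{moments}) with transmission $1/2$, $N=1$ and $c=1-2\delta$,
so that
\begin{equation*}
\langle a^{\dagger}a\rangle=1~,\quad
\langle b^{\dagger}b\rangle=M_{\ast}=1-\delta~,\quad\langle ab\rangle=1~.
\end{equation*}
Its reciprocal channel has $\nu=(1-\delta)/(2-\delta)$ and
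$J=(1-2\delta)(1-\delta)\geq\xi/2$. Also $(\nu+J)/M_{\ast}\geq1/2$ and
$\tau_{\ast}=1/2$. By Theorem 3 and the Lemma, the rate
$\tau K_{\leftrightarrow}^{\het}(\rho_{\ast})/4$ is achievable. We must show
that $K_{\leftrightarrow}^{\het}(\rho_{\ast})\geq e^{-O(1/\delta)}$.

Let $k$ be the least integer such that $\lambda:=(1-\delta)^{k/2}\leq1/200$.
Then $k\leq11/\delta$ and $\lambda>1/231$. On a group of $k$ copies, with
purification $\psi$, define
\begin{equation*}
F_{A}=2\,\mathrm{Re}(x_{1}\cdots x_{k})~,\quad
F_{B}=\frac{2}{\lambda}\,\mathrm{Re}(y_{1}\cdots y_{k})~.
\end{equation*}
Below, $\langle\cdot\rangle$ is the expectation in the joint state of the
outcomes and Eve. Since $\langle xy\rangle=1$ and
$\langle xy^{\ast}\rangle=0$, we have
$\langle F_{A}F_{B}\rangle=2/\lambda\geq400$. Heterodyne detection satisfies
$\pi^{-1}\int x|x\rangle\langle x|\,d^{2}x=a$. Hence, for every bounded
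Hermitian operator $O$ of Eve,
\begin{equation*}
|\langle F_{A}O\rangle|\leq2\,\|a_{1}\cdots a_{k}\psi\|\,\|O\psi\|
=2\langle O^{2}\rangle^{1/2}~.
\end{equation*}
The same bound holds for $F_{B}$, because
$\|b_{1}\cdots b_{k}\psi\|=\lambda$.

Next we make these variables bounded. Since $\langle|x|^{4}\rangle=8$ and
$\langle|y|^{4}\rangle\leq8$, both have fourth moment at most
$\mu:=16\cdot8^{k}/\lambda^{4}$. Set each of them to zero when its modulus
exceeds $4\mu$. This changes it by at most $1/(4\sqrt{\mu})$ in root mean
square, and keeps its mean zero by symmetry. By the Cauchy--Schwarz
inequality, $\langle F_{A}F_{B}\rangle$ changes by at most $1/2$. Divide the
truncated variables by $8\mu$, and call the results $f_{A}$ and $f_{B}$. They
satisfy $|f_{A}|,|f_{B}|\leq1/2$ and
\begin{gather}
r:=\langle f_{A}f_{B}\rangle\geq\frac{399}{(8\mu)^{2}}~, \label{corr}\\
|\langle(f_{A}+f_{B})O\rangle|^{2}\leq\frac{25}{(8\mu)^{2}}\langle O^{2}\rangle
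\leq\frac{r}{15}\langle O^{2}\rangle~. \label{eve}
\end{gather}

Alice privately draws a bit $s_{A}=\pm1$ with probability
$(1+s_{A}f_{A})/2$, and Bob draws $s_{B}$ from $f_{B}$ in the same way. Their
joint distribution is $(1+s_{A}s_{B}r)/4$. Let $\omega_{\pm}$ be Eve's state
given $s_{A}=s_{B}=\pm1$. A finite projective measurement $\{\Pi_{j}\}$ on
$\omega_{\pm}$ has probabilities $(q_{j}\pm d_{j})/(1+r)$, where
\begin{equation*}
q_{j}=\langle(1+f_{A}f_{B})\Pi_{j}\rangle~,\quad
d_{j}=\langle(f_{A}+f_{B})\Pi_{j}\rangle~.
\end{equation*}
We omit outcomes with $\langle\Pi_{j}\rangle=0$. Taking
$O=\sum_{j}d_{j}\Pi_{j}/\langle\Pi_{j}\rangle$ in Eq.~(\ref{eve}) gives
$\sum_{j}d_{j}^{2}/\langle\Pi_{j}\rangle\leq r/15$. Since
$q_{j}\geq3\langle\Pi_{j}\rangle/4$ and $\sum_{j}q_{j}=1+r$,
\begin{equation*}
\frac{\sum_{j}(q_{j}^{2}-d_{j}^{2})^{1/2}}{1+r}
\geq1-\sum_{j}\frac{d_{j}^{2}}{q_{j}}\geq1-\frac{r}{10}~.
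\end{equation*}
The infimum of the left-hand side over such measurements is the fidelity
$\mathcal{F}=\|\sqrt{\omega_{+}}\sqrt{\omega_{-}}\|_{1}$ \cite{Fidelity}.
Therefore $\mathcal{F}\geq1-r/10$.

The parties now arrange their bits in pairs and announce the product of each
pair. If their products agree they keep the first bit, and otherwise they
discard both. Agreement has probability at least $1/2$, so asymptotically at
least a quarter of the bits survive. They repeat this step $\log m$ times,
where $m$ is the power of two with $2\leq mr<4$. A fraction of at least
$m^{-2}>r^{2}/16$ of the bits is left.

Distinct surviving bits descend from disjoint sets of $m$ original bits, and
are independent and identically distributed. Within one set, the
announcements reveal each party's string up to a global sign, and the two
strings are either equal or opposite. They are opposite with probability
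\begin{equation*}
p\leq\Big(\frac{1-r}{1+r}\Big)^{m}\leq e^{-4}~.
\end{equation*}
Let us tell Eve which case occurred, and also the bit when the strings are
opposite. When they are equal, the bit is uniform, and Eve's two possible
states have fidelity $\mathcal{F}^{m}\geq1-mr/10>3/5$. By Uhlmann's theorem,
these states have purifications with that overlap. Her Holevo information is
then at most $h(1/5)$, where $h$ is the binary entropy. Each surviving bit
thus gives at least
\begin{equation*}
(1-e^{-4})[1-h(1/5)]-h(e^{-4})>1/10
\end{equation*}
secret bits. Altogether,
\begin{equation*}
K_{\leftrightarrow}^{\het}(\rho_{\ast})\geq\frac{r^{2}}{160\,k}~.
\end{equation*}
By Eq.~(\ref{corr}) and the bounds on $k$ and $\lambda$, this is at least
$e^{-O(1/\delta)}$, with an absolute constant. $\square$

In conclusion, a fixed excess noise below the entanglement-breaking value
sets no maximum distance for QKD with Gaussian signals. For every fixed
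$\xi<2$ and all $\tau\leq1/2$, coherent states and heterodyne detection with
two-way CCs achieve the secret-key capacity of the thermal-loss channel up to
a factor independent of the loss. With a single feedback CC, TMSV inputs and
arbitrary measurements do so exactly when $\xi<1$. These statements are
asymptotic, and assume a known channel and ideal devices. The constant in
Eq.~(\ref{example}) is about $6\%$ of the slope of the pure-loss capacity,
whereas the one in Eq.~(\ref{twoway}) is far too small for practical use. We
have not determined the exact capacities. We also leave open whether
non-Gaussian inputs allow a single feedback CC to keep the linear scaling for
$1\leq\xi<2$.

\begin{thebibliography}{99}
\bibitem{NoteU} The matrix $U$ can be announced with finite precision. For
fixed $n$, a sufficiently fine rounding changes Alice's rotated state
arbitrarily little, and we may give Eve the exact matrix.
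\end{thebibliography}

\end{document}
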